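\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\hK}{\widehat K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Column Pivoted QR Computes Nearly Optimal\\ Interpolative Decompositions of Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolative and CUR decompositions are commonly computed by QR with column pivoting, although its error can exceed the optimum by a factor exponential in the rank. This manuscript gives an average-case analysis of the unmodified algorithm. The $n$ columns of the input are independent centered Gaussian vectors with a common, arbitrary covariance. With high probability, $k\le n/2$ steps give a Frobenius error within $f\sqrt k$ of that of the truncated SVD. Here $f=\exp O(\sqrt{\log n}+\log^2\mu)$, and $\mu$ is the number of distinct binary exponents among the $k$ largest principal standard deviations. Thus $f=n^{o(1)}$ even for quasi-polynomial condition numbers, and up to this factor the method matches the best guarantee possible for any choice of $k$ columns. The interpolation coefficients are at most $fn$ at every such rank, and at most $f$ at a spectral gap. With $p\ge\log^4n$ extra steps, the squared error ratio is $O(1+k/p)$ for every covariance.
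\end{abstract}

\section{Introduction}

An \textit{interpolative decomposition (ID)} represents a matrix $A\in\R^{m\times n}$ through $k$ of its own columns,
\begin{equation}\label{eq:ID}
\begin{array}{cccccc}
A&=&C&V^*&+&E.\\
m\times n&&m\times k&k\times n&&m\times n
\end{array}
\end{equation}
The matrix $C$ holds the chosen columns and $V^*=C^\dagger A$ holds the interpolation coefficients. One wants these coefficients to be moderate, and $E$ to be comparable to $A-A_k$, where $A_k$ is the truncated singular value decomposition (SVD). Some choice of columns always gives $\|E\|_F\le\sqrt{k+1}\,\|A-A_k\|_F$, and no smaller factor is valid for all matrices \cite{DRVW}.

In practice the columns are usually chosen by \textit{column pivoted QR} \cite{BG}, which repeatedly takes the column farthest from the span of those already taken. Voronin and Martinsson \cite{VM} build their algorithms for the ID, the two-sided ID, and the CUR decomposition on this rule. On Kahan's matrix \cite{Kahan}, both its error ratio and its coefficients are exponentially large. Safe alternatives exist, such as the strong rank-revealing QR of Gu and Eisenstat \cite{GE}; see also \cite{Damle} and the survey \cite{EKN}. The experience reported in \cite{VM} is that the plain rule performs too well for such safeguards to pay off. Our purpose is to prove a theorem that accounts for this.

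We consider matrices of the form
\begin{equation}\label{eq:model}
\begin{array}{cccc}
A&=&B&G,\\
m\times n&&m\times n&n\times n
\end{array}
\end{equation}
where $B$ is any fixed matrix and $G$ has independent standard Gaussian entries. The columns of $A$ are then independent samples from $N(0,BB^*)$. Let $r$ be the rank of $B$ and $\sigma_1\ge\dots\ge\sigma_n\ge0$ its singular values. The right singular vectors of $A$ are uniformly distributed. With high probability $\sigma_i(A)$ is within a constant factor of $\sqrt n\,\sigma_i$ for all $i\le n/2$. So (\ref{eq:model}) is a Gaussian counterpart of the test matrices in \cite{VM}, in which any pattern of decay, plateaus and gaps is allowed. Set
\[
\mu=\#\bigl\{\lfloor\log_2\sigma_i\rfloor:\ i\le k\bigr\}\ \le\ \min\bigl\{k,\ 2+\log_2(\sigma_1/\sigma_k)\bigr\}.
\]

\begin{theorem}\label{thm:main}
For each $a\ge1$ there is a constant $c$ such that the following holds for all sufficiently large $n$, all $B$, and $1\le k\le\min(r,n/2)$. Put
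\[
f=\exp\bigl(c\sqrt{\log n}+c\log^2\mu\bigr).
\]
With probability at least $1-n^{-a}$, the ID obtained from $k$ steps of column pivoted QR on (\ref{eq:model}), in exact arithmetic, has these properties:
\begin{enumerate}
\item[(a)] $\|A-CV^*\|_F\le f\sqrt k\,\|A-A_k\|_F$.
\item[(b)] $\max_{i,j}|V(i,j)|\le fn$.
\item[(c)] If $f\sqrt k\,\|A-A_k\|_F\le\sigma_k(A)$, then $\max_{i,j}|V(i,j)|\le f$.
\end{enumerate}
\end{theorem}

We have $f=n^{o(1)}$ whenever $\log\mu=o(\sqrt{\log n})$. This covers, for example, every $B$ with $\sigma_1/\sigma_k\le\exp(\log^{100}n)$. The factor $\sqrt k$ cannot be removed, and the theorem is false if pivoting is omitted (Remark \ref{rem:sharp}). A few extra steps eliminate the dependence on $\mu$.

\begin{theorem}\label{thm:extra}
Let $a\ge1$, let $n$ be sufficiently large, and let $p\ge\log^4n$ and $k+p\le\min(r,n/2)$. For every $B$, with probability at least $1-n^{-a}$, the error after $k+p$ steps satisfies
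\[
\|E\|_F^2\le c\,(1+k/p)\,\|A-A_k\|_F^2,
\]
where $c$ depends only on $a$. If $k=o(n)$, then $c$ may be replaced by $1+o(1)$.
\end{theorem}

The latter bound agrees asymptotically with the guarantee for volume sampling in \cite{GS}.

Deterministic analyses of the greedy rule either lose an exponential factor or compare the residual with a geometric mean of singular values \cite{Binev,GE,Gilles}. Analyses of randomized range finders \cite{HMT} treat columns of $BG$ that are chosen without looking at $G$. The closest earlier work that we know is that of Huang and Tikhomirov \cite{HT}. Improving on Sankar \cite{Sankar}, they proved polynomial growth for Gaussian elimination with partial pivoting on a standard Gaussian matrix. That process is the limit of ours as all the ratios $\sigma_{i+1}/\sigma_i$ tend to zero. In the limit, the first $t$ pivots are independent of all but $t$ rows of $G$, and their proof uses this independence. For a general $B$, every pivot may depend on every row. We take from \cite{HT,Sankar} the description of the unselected columns as Gaussian vectors confined to a convex set. The independence is replaced by a geometric argument showing that the pivots are nearly isotropic on average.

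The results have limits. When $\mu$ is a power of $n$, the factor $f$ is only quasi-polynomial, so Theorem \ref{thm:main} does not contain the theorem of \cite{HT}. We do not expect (b) to be sharp. The constants are large, and the statements should be read asymptotically.

Section \ref{sec:prel} describes the distribution of the pivots, and Section \ref{sec:extra} proves Theorem \ref{thm:extra}. Section \ref{sec:iso} contains the main argument, from which Section \ref{sec:ID} derives Theorem \ref{thm:main}.

\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and set
\[
L=\log n,\qquad \tau_k=\sum_{i>k}\sigma_i^2,\qquad k_0=\min(r,\lfloor n/2\rfloor).
\]
Constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $a$, and $n$ is large in terms of $a$. The standard Gaussian measure on $\R^n$ is $\gamma$. An event is \textit{negligible} if its probability is at most $n^{-10}$.

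\subsection{Gaussian estimates}

For a symmetric matrix $Z$ and $x>0$,
\begin{equation}\label{eq:HW}
\gamma\bigl(|g^*Zg-\tr Z|>2\sqrt x\,\|Z\|_F+2x\|Z\|\bigr)\le2e^{-x}.
\end{equation}
If $Z\succeq0$, the term $2x\|Z\|$ is not needed for deviations below the mean \cite{BLM,LM}. For nonzero $Z\succeq0$ we have $\EE e^{-\theta g^*Zg}\le(1+2\theta\tr Z)^{-1/2}$, and the choice $\theta=25/\tr Z$ gives
\begin{equation}\label{eq:smallball}
\gamma\bigl(g^*Zg\le\tfrac1{50}\tr Z\bigr)\le\tfrac14 .
\end{equation}

Let $P$ be an orthogonal projector. To \textit{resample} $Pg$ is to replace this component of $g\sim\gamma$ by an independent copy. If $g'$ is the result, then $g-g'\in\range P$ and $g+g'$ are independent Gaussian vectors. Applying (\ref{eq:HW}) to $(g-g')^*Z(g+g')$ shows that, with probability at least $1-n^{-12}$,
\begin{equation}\label{eq:resample}
|g^*Zg-g'^*Zg'|\lesssim L\,\|ZP\|_F .
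\end{equation}

If $G'$ is an $n\times\ell$ standard Gaussian matrix with $\ell\le n$, and $Y$ is fixed, then each of the inequalities
\begin{equation}\label{eq:gordon}
\|YG'\|\le\|Y\|_F+\|Y\|(\sqrt\ell+x),\qquad \sigma_{\min}(G')\ge\sqrt n-\sqrt\ell-x
\end{equation}
fails with probability at most $e^{-x^2/2}$ \cite{DS,HMT}. Finally, the Khatri--\v Sid\'ak inequality \cite{Khatri,Sidak} says that $\gamma(\Omega\cap\Omega')\ge\gamma(\Omega)\gamma(\Omega')$ when $\Omega$ is a symmetric convex set and $\Omega'$ is a symmetric slab.

\subsection{Pivoted QR factorizations}

The pivots, coefficients and error norms depend on $A$ only through $A^*A$. By rotation invariance of $G$, we may therefore take $B=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Let $g_t$ be the column of $G$ selected at step $t$; we call it the $t$-th pivot. Define
\[
K_1=\Sigma^2,\qquad \rho_t=g_t^*K_tg_t,\qquad K_{t+1}=K_t-K_tg_tg_t^*K_t/\rho_t .
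\]
Then
\begin{equation}\label{eq:resid}
g^*K_{t+1}g=\min_{x\in\R^t}\Bigl\|\Sigma\Bigl(g-\sum_{i\le t}x_ig_i\Bigr)\Bigr\|^2,
\end{equation}
and step $t$ maximizes $g^*K_tg$ over the columns of $G$. Both $K_t\succeq0$ and $\rho_t$ are nonincreasing in $t$. Also $K_tg_i=0$ for $i<t$, and $\|K_t\|\ge\sigma_t^2$ by interlacing.

The triangular factor $S$ satisfies $S(t,t)^2=\rho_t$ and $|S(t,l)|\le|S(t,t)|$. By back substitution, the coefficients $x\in\R^k$ of any column satisfy
\begin{equation}\label{eq:back}
|x_i|\le2^{k-i}.
\end{equation}
We use such exponential bounds only over $O(\sqrt L)$ steps. The following one is essentially in \cite{Binev}.

\begin{lemma}\label{lem:det}
Suppose all columns of a matrix lie within $\epsilon$ of a subspace of dimension $j$. After $j$ steps of pivoted QR, every residual column has norm at most $2^j\sqrt{j+1}\,\epsilon$.
\end{lemma}

\begin{proof}
Form a matrix from the $j$ selected columns and one more, with residual norm $\eta>0$. Its smallest singular value is at most $\sqrt{j+1}\,\epsilon$. Its triangular factor is a diagonal matrix with entries of modulus at least $\eta$, times a unit triangular matrix with entries of modulus at most one. The inverse of the latter has norm at most $2^j$.
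\end{proof}

\subsection{The distribution of the pivots}

The columns that remain after $t$ steps lie in the symmetric convex set
\[
\Omega_t=\{g:\ g^*K_ig\le\rho_i\ \text{ for all } i\le t\},\qquad \Omega_0=\R^n.
\]
This is the only constraint on them, since ties have probability zero. Given the indices and values of the first $t$ pivots, they are therefore independent, with law $\gamma$ conditioned on $\Omega_t$. We say that a matrix is \textit{known at time $s$} if it is a function of the first $s$ pivots.

\begin{lemma}\label{lem:good}
For each $s$, fix a list of at most $n^{10}$ symmetric matrices $Z$ known at time $s$. With probability at least $1-\frac12n^{-a}$, the following hold for all $0\le s\le t\le k_0$ and all $Z$ in the list for $s$.
\begin{enumerate}
\item[(P1)] $\gamma(\Omega_t)\ge1/3$ and $|n\gamma(\Omega_s\setminus\Omega_t)-(t-s)|\lesssim L\sqrt{t-s}$.
\item[(P2)] Every column $g$ of $G$ other than $g_1,\dots,g_s$ satisfies $|g^*Zg-\tr Z|\lesssim\sqrt L\|Z\|_F+L\|Z\|$. In particular, $g^*Zg\lesssim L\tr Z$ if $Z\succeq0$.
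\item[(P3)] With $\|Z\|_1$ the nuclear norm,
\[
\Bigl|\sum_{i=s+1}^tg_i^*Zg_i-n\int_{\Omega_s\setminus\Omega_t}g^*Zg\,d\gamma\Bigr|\lesssim L^3\sqrt{t-s}\,\|Z\|_1 .
\]
\item[(P4)] $\|Z[g_{s+1},\dots,g_t]\|\lesssim\|Z\|_F+\|Z\|\sqrt{(t-s)L}$.
\item[(P5)] $\|G\|\le3\sqrt n$, and $\|A-A_k\|_F^2\gtrsim n\tau_k$ for $k\le n/2$. For $k=o(n)$ the implied constant is $1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the first $i-1$ pivots. Let $\nu$ be $\gamma$ conditioned on $\Omega_{i-1}$, let $q=n-i+1$, and put $\varphi(g)=\nu\{y:y^*K_iy\le g^*K_ig\}$. Under $\nu$, $\varphi$ is uniform on $[0,1]$. So $\gamma(\Omega_i)/\gamma(\Omega_{i-1})=\varphi(g_i)$ is the maximum of $q$ independent uniform variables. The numbers $\gamma(\Omega_t)$ are thus distributed as the decreasing order statistics of $n$ uniform variables, as in Tukey's statistically equivalent blocks \cite{Tukey}. Bernstein's inequality gives (P1).

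When $\gamma(\Omega_s)\ge1/3$, the remaining columns are conditionally independent with density at most $3$ relative to $\gamma$. Hence (P2) follows from (\ref{eq:HW}). Likewise (P4) follows from (\ref{eq:gordon}) and a union bound over the subsets of $t-s$ columns.

For (P3), take $\|Z\|_1=1$ and let $\psi(g)$ be $g^*Zg$ truncated at a large multiple of $\pm L$. By (\ref{eq:HW}) and (P2), it suffices to treat $\psi$. The pivot $g_i$ has density $q\varphi^{q-1}$ relative to $\nu$. A fixed $g\in\Omega_{i-1}$ falls outside $\Omega_i$ with probability $\varphi(g)^q$. So the conditional means of
\[
\psi(g_i)\qquad\text{and}\qquad\frac{q+1}{\gamma(\Omega_{i-1})}\int_{\Omega_{i-1}\setminus\Omega_i}\psi\,d\gamma
\]
differ by at most $O(L)\int_0^1|qx^{q-1}-(q+1)x^q|\,dx=O(L/n)$. As long as (P1) holds, $(q+1)/\gamma(\Omega_{i-1})=n(1+O(L/\sqrt n))$. The differences $\psi(g_i)-n\int_{\Omega_{i-1}\setminus\Omega_i}\psi\,d\gamma$ then have conditional mean $O(L^2/\sqrt n)$. They are $O(L^2)$ outside an event of conditional probability $n^{-a-20}$. Truncate them at that level, stop when (P1) first fails, and apply Azuma's inequality.

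For (P5), let $G_i$ consist of the first $i$ rows of $G$, and let $Q$ project onto the row space of $A_k$. With $\sigma_{n+1}=0$,
\[
\|A-A_k\|_F^2=\sum_i(\sigma_i^2-\sigma_{i+1}^2)\|G_i(I-Q)\|_F^2,\qquad
\tau_k=\sum_{i>k}(\sigma_i^2-\sigma_{i+1}^2)(i-k).
\]
For $i>k$ and $i'=\min(i,\lfloor3n/4\rfloor)$, (\ref{eq:gordon}) gives $\|G_i(I-Q)\|_F^2\ge(i'-k)\sigma_{\min}(G_{i'})^2\gtrsim(i-k)n$. Now let $k\le\epsilon^2n$, where $\epsilon\to0$ slowly. For $i\le\epsilon n$ the same argument gives $(1-o(1))(i-k)n$. For $i>\epsilon n$ use $\|G_i(I-Q)\|_F^2\ge\|G_i\|_F^2-k\|G\|^2=(1-o(1))in$.
\end{proof}

The matrices to which we apply the lemma belong to a bounded number of families, each indexed by at most six integers in $[0,n]$. We put them all in the lists, and from now on assume (P1)--(P5). Note that (P1) and (\ref{eq:smallball}) imply
\begin{equation}\label{eq:rhotrace}
\rho_t\ge\tfrac1{50}\tr K_t .
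\end{equation}

\section{Pivoted QR with extra steps}\label{sec:extra}

We first compare the pivots with volume sampling, through the elementary symmetric functions that govern the latter \cite{DRVW,GS}.

\begin{lemma}\label{lem:extra}
If $k\ge0$, $u\ge1$ and $k+u\le s\le k_0$, then
\[
\rho_s\le\exp O\Bigl(\frac{L^2}u+\frac{L^{3/2}}{\sqrt u}\Bigr)\,\Bigl(1+\frac k{s-u-k+1}\Bigr)\tau_k .
\]
\end{lemma}

\begin{proof}
Let $e_j(K)$ be the $j$-th elementary symmetric function of the eigenvalues $\lambda_i$ of $K$. For $1\le j\le\operatorname{rank}K$, let $\Pi_j(K)$ have the same eigenvectors as $K$ and eigenvalues $\lambda_ie_{j-1}(\lambda_{-i})/e_j(K)$, where $\lambda_{-i}$ omits $\lambda_i$. Then $\tr\Pi_j=j$ and $\Pi_1=K/\tr K$. Newton's inequalities give $0\preceq\Pi_j\preceq\Pi_{j+1}\preceq I$.

By the matrix determinant lemma,
\[
\rho_t\det(I+xK_{t+1})=\det(I+xK_t)\,g_t^*K_t(I+xK_t)^{-1}g_t .
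\]
Comparing coefficients gives $\rho_te_{j-1}(K_{t+1})=j\,e_j(K_t)\,\alpha_{t,j}$, where $\alpha_{t,j}=g_t^*\Pi_j(K_t)g_t/j$. Hence
\begin{equation}\label{eq:prod}
\prod_{t\le s}\rho_t=s!\,e_s(\Sigma^2)\prod_{t\le s}\alpha_{t,s-t+1}.
\end{equation}
By (P2) we have $\alpha_{t,j}=1+O(\sqrt{L/j}+L/j)$, and by (\ref{eq:rhotrace}) we have $\alpha_{t,j}\ge1/(50j)$. Applying (P2) to $\Pi_{j+u}-\Pi_j$ gives
\[
(j+u)\alpha_{t,j+u}=j\alpha_{t,j}+u+O(\sqrt{uL}+L).
\]

Divide (\ref{eq:prod}) by the same identity for $s-u$. A step $t\le s-u$ contributes the ratio $\alpha_{t,j+u}/\alpha_{t,j}$, with $j=s-u-t+1$. For $j=O(L)$ this ratio is $O(L^2)$. For $j$ above a large multiple of $L$ it is
\[
1+O\Bigl(\frac{u\sqrt{L/j}+\sqrt{uL}+L}{j+u}\Bigr).
\]
The last $u$ steps contribute one factor $\alpha_{t,j}$ for each $j\le u$. Summing the logarithms,
\[
\rho_s^u\le\prod_{t=s-u+1}^s\rho_t\le\exp O\bigl(L^2+L\sqrt{uL}\bigr)\prod_{i=s-u+1}^s\frac{i\,e_i(\Sigma^2)}{e_{i-1}(\Sigma^2)} .
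\]
A set of $i$ indices has at least $i-k$ elements larger than $k$, so $(i-k)e_i(\Sigma^2)\le\tau_ke_{i-1}(\Sigma^2)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:extra}]
Take $s=k+p$ and $u=\lceil p/\sqrt L\rceil$. Then $\|E\|_F^2\le n\rho_s\le(1+o(1))(1+k/p)\,n\tau_k$. Now apply (P5).
\end{proof}

Taking instead $u=1$ and $k=s-1$, and using (\ref{eq:rhotrace}), we get a crude bound that is needed below:
\begin{equation}\label{eq:crude}
\sigma_s^2\le\|K_s\|_F\le e^{O(L^2)}\sigma_s^2\qquad(s\le k_0).
\end{equation}

\section{Near isotropy of the pivots}\label{sec:iso}

Property (P2) allows a pivot to have a squared component of order $L$ in a given direction, where an unselected Gaussian vector would have order one. Accumulated over the steps, this is the source of the factor $e^{O(L^2)}$ in (\ref{eq:crude}). We now show that the average over many consecutive pivots is $1+o(1)$ in the directions that matter. By (P3), this is a question about the shape of $\Omega_s\setminus\Omega_t$.

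Fix $k\le k_0$ and put
\[
j_0=\lceil(\mu L)^{10^5}\rceil,\qquad j_1=\lceil\sqrt L\,\rceil,\qquad\delta_0=L^{-5}.
\]
For $i\le k$ and $\cI\subseteq\{1,\dots,k\}$ define
\[
\hK_i=\frac{K_i}{\|K_i\|_F},\qquad \xi_i(g)=\frac{g^*K_ig-\rho_i}{\|K_i\|_F},\qquad M_\cI=\max_{i\in\cI}\xi_i,
\]
with $M_\emptyset=-\infty$. Thus $\Omega_t=\{M_{[1,t]}\le0\}$. Until Section \ref{sec:last}, the matrix $G$ is fixed and probabilities refer to an auxiliary vector $g\sim\gamma$.

\subsection{Boundary layers}

The first lemma compares the measure near the boundary of $\{M_\cJ\le0\}$ with the measure outside it. Pushing the boundary outward along its normals is the device behind Nazarov's bounds on Gaussian perimeter \cite{Nazarov}. We need a localized version.

\begin{lemma}\label{lem:layer}
For all $\cI,\cJ\subseteq\{1,\dots,k\}$ and $0<\delta\le\delta_0/2$,
\begin{align}
\gamma(|M_\cJ|\le\delta_0)&\lesssim L^{-1}\gamma(M_\cJ\ge-\delta_0)+n^{-10},\label{eq:layer1}\\
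\gamma(|M_\cJ|\le\delta,\ M_\cI\ge-\delta)&\lesssim\delta L^9\,\gamma(M_\cI\ge-\delta_0)+n^{-10}.\label{eq:layer2}
\end{align}
\end{lemma}

\begin{proof}
We claim that outside a negligible set, for every $i$,
\begin{equation}\label{eq:typical}
|g^*\hK_ig-\tr\hK_i|\lesssim L,\qquad\|\hK_ig\|^2\lesssim L,\qquad \xi_i(g)\ge-\delta_0\ \Rightarrow\ \|\hK_ig\|^2\ge L^{-3}.
\end{equation}
The first two bounds follow from (\ref{eq:HW}). For the third, split $\hK_i=K'+K''$ spectrally, where $K'$ carries the eigenvalues above $\beta=L^{-2}$. Put $x=20L$. If $\|K''\|_F\ge4\beta\sqrt x$, then with probability at least $1-e^{-x}$,
\[
\|K''g\|^2\ge\|K''\|_F^2-2\beta\sqrt x\,\|K''\|_F\ge8\beta^2x\ge L^{-3}.
\]
Otherwise $\tr K'\ge1/2$, and $g^*K''g=\tr K''+o(1)$ with probability at least $1-2e^{-x}$. Since $\gamma(\xi_i\le0)\ge1/3$, (\ref{eq:smallball}) applied to $K'$ forces $\rho_i/\|K_i\|_F\ge\tr K''+1/100-o(1)$. Then $\xi_i(g)\ge-\delta_0$ implies $g^*K'g\ge1/200$, and so $\|K'g\|^2\ge\beta/200$. This proves (\ref{eq:typical}).

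Assume $\cJ\ne\emptyset$, let $0<\delta\le\delta_0$, and put $\eta=2\delta L^3$. Define $\Phi(g)=g+\eta\hK_{i(g)}g$, where $i(g)$ is the first index attaining $M_\cJ(g)$. The vector $2\hK_{i(g)}g$ is a subgradient of the convex function $M_\cJ$. Hence $\ip{\Phi(g)-\Phi(g')}{g-g'}\ge\|g-g'\|^2$, and $\Phi$ is injective.

On the set where $i(g)=i$ the map is linear. If $g$ satisfies (\ref{eq:typical}), it multiplies Gaussian measure at $g$ by
\[
\det(I+\eta\hK_i)\exp\bigl(-\eta g^*\hK_ig-\tfrac12\eta^2\|\hK_ig\|^2\bigr)\ge1-O(\delta L^4).
\]
Here we used $\log\det(I+\eta\hK_i)\ge\eta\tr\hK_i-\eta^2/2$. If also $M_\cJ(g)\ge-\delta$, then $M_\cJ(\Phi(g))\ge-\delta+2\eta L^{-3}>\delta$. So for every measurable $w:\R^n\to[0,1]$,
\[
\int_{M_\cJ>\delta}w\,d\gamma\ \ge\ (1-O(\delta L^4))\int_{M_\cJ\ge-\delta,\ (\ref{eq:typical})\text{ holds}}w\circ\Phi\,d\gamma .
\]
With $w=1$ and $\delta=\delta_0$, this gives (\ref{eq:layer1}).

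For (\ref{eq:layer2}), let $w$ be the function of $M_\cI$ that is $0$ below $-\delta_0$, is $1$ above $-\delta_0/2$, and is linear in between. By (\ref{eq:typical}), $\Phi$ lowers each $\xi_i$ by at most $O(\eta L)$. Hence $w\circ\Phi\ge w-O(\delta L^9)\mathbf 1_{w>0}$. Inserting this above bounds $\int_{|M_\cJ|\le\delta}w\,d\gamma$ as required.
\end{proof}

\subsection{Null spaces and dual vectors}

Fix an integer $h$ with $k\le h\le r$. For $0\le t\le k$, let $N_t$ be the orthogonal projector onto
\[
\{x\in\R^n:\ x_l=0\text{ for }l>h,\quad x\perp g_1,\dots,g_t\}.
\]
Almost surely it has rank $h-t$. With $z_t=N_{t-1}g_t$, we have $N_t=N_{t-1}-z_tz_t^*/\|z_t\|^2$.

We follow two families of \textit{dual vectors}. For $l>h$, the vector $b^l$ starts at time $0$ as the $l$-th coordinate vector. For $i\le k$, the vector $b^i$ starts at time $i$ as $z_i/\|z_i\|^2$. Each then evolves by
\[
b_t=b_{t-1}-\frac{\ip{b_{t-1}}{g_t}}{\|z_t\|^2}\,z_t .
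\]
By induction, $b_t\perp\range N_t$, and for $s\le t$ we have $\ip{b^i_t}{g_s}=\delta_{is}$ and $\ip{b^l_t}{g_s}=0$. The vectors $b^i_t$ and $b^l_t-b^l_0$ are supported on the first $h$ coordinates. Moreover $b_t-b_s\in\range N_s$, so this difference is orthogonal to $b_s$.

The dual vectors control the part of $K_{t+1}$ that lies outside $\range N_t$:
\begin{equation}\label{eq:tail}
\tr\bigl((I-N_t)K_{t+1}\bigr)\le\sum_{l>h}\sigma_l^2\,\|b^l_t\|^2 .
\end{equation}
Indeed, let $x\perp\range N_t$ and $y=x-\sum_{i\le t}\ip{b^i_t}{x}g_i$. The first $h$ coordinates of $y$ vanish, and $y_l=\ip{b^l_t}{y}=\ip{b^l_t}{x}$ for $l>h$. By (\ref{eq:resid}), $x^*K_{t+1}x\le\|\Sigma y\|^2$. Summing over an orthonormal basis of such $x$ gives (\ref{eq:tail}).

Call step $t$ \textit{admissible} if $\tr((I-N_{t-1})\hK_t)\le L^{-14}$. For an admissible step,
\begin{equation}\label{eq:adm}
\|\hK_t(I-N_s)\|_F\le L^{-7}\quad(s<t),\qquad\tr\hK_t\le\sqrt{h-t+1}+1 .
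\end{equation}
We only need to analyze admissible steps: we will see that an inadmissible step occurs only when the residual is already small.

\begin{proposition}\label{prop:track}
Let $t\le k$ and $h-t\ge j_0$, and suppose that steps $1,\dots,t$ are admissible. Then for every $i\le t$, and every dual vector $b$ with starting time $s\le t$,
\[
\|\hK_iN_t\|_F^2\le2\,\frac{h-t}{h-i+1},\qquad\frac12\le\frac{(h-t)\|b_t\|^2}{(h-s)\|b_s\|^2}\le2 .
\]
\end{proposition}

The first bound says that old constraints hardly depend on the current null space. This makes the new pivots nearly isotropic, which in turn propagates both bounds. The proof is therefore an induction, with the following hypothesis:
\begin{equation}\label{eq:H}
\text{steps $1,\dots,t$ are admissible, and}\quad\|\hK_iN_s\|_F^2\le2\,\frac{\max(h-s,j_0)}{h-i+1}\quad\text{for }i\le s<t.
\end{equation}

\subsection{Averages over consecutive steps}

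The three lemmas in this subsection assume (\ref{eq:H}).

\begin{lemma}\label{lem:mass}
If $0\le s<s'\le t$ and $\cI=(s,s']$, then $\gamma(M_\cI\ge-\delta_0)\le L^{15}\max(h-s,j_0)/n$.
\end{lemma}

\begin{proof}
Put $D=L^{14}\max(h-s,j_0)$, $q=\max(0,\lfloor h-D\rfloor)$ and $\cJ=[1,q]$. For $i\in\cJ$, (\ref{eq:H}) gives $\|\hK_iN_s\|_F\lesssim L^{-7}$.

Obtain $g'$ from $g$ by resampling $N_sg$, and $g''$ by resampling $(I-N_s)g$. Then $g'$ and $g''$ are independent. By (\ref{eq:resample}) and (\ref{eq:adm}), outside a negligible event,
\[
|M_\cJ(g)-M_\cJ(g')|\le\delta_0,\qquad|M_\cI(g)-M_\cI(g'')|\le\delta_0 .
\]
Consequently
\[
\gamma(M_\cJ<-\delta_0)\,\gamma(M_\cI>\delta_0)-n^{-10}\le\gamma(M_\cJ\le0<M_\cI)\le\gamma(\Omega_q\setminus\Omega_{s'})\le2D/n,
\]
where the last step is (P1). By (P1) and (\ref{eq:layer1}), the first factor on the left is at least $1/4$. By (\ref{eq:layer1}), the second is at least $\frac12\gamma(M_\cI\ge-\delta_0)-O(n^{-10})$.
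\end{proof}

The next lemma shows that few recent constraints are sensitive to any single direction. It is the only place where $\mu$ is used.

\begin{lemma}\label{lem:spike}
Let $H=j^{1.01}$ for an integer $j\in[j_0,n]$. At most $H^{0.98}$ steps $i\le t$ satisfy both $h-i\le H$ and $\|\hK_i\|>H^{-0.05}$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil H^{0.97}\rceil$. Call $i$ \textit{slow} if $i>\ell$ and $\|K_{i-\ell}\|_F\le2\|K_i\|_F$. The steps $1,\dots,k$ form $\mu$ intervals on which $\lfloor\log_2\sigma_i\rfloor$ is constant. On each interval the nonincreasing sequence $\log_2\|K_i\|_F$ varies by $O(L^2)$, by (\ref{eq:crude}). Counting in each residue class modulo $\ell$, at most $O(\mu L^2\ell)\le H^{0.98}$ steps are not slow.

Now let $i\le t$ be slow with $h-i\le H$, and put $s=i-\ell$. We show that $\|\hK_i\|\le H^{-0.05}$. The set $\Delta=\Omega_{s-1}\setminus\Omega_{i-1}$ lies in $U=\{M_{[s,i-1]}>0\}$. By (P1) and Lemma \ref{lem:mass},
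\[
\gamma(\Delta)\ge\ell/(2n),\qquad\gamma(U)\le2L^{15}H/n .
\]
The complement of $U$ is symmetric and convex. So for a unit vector $d$, the Khatri--\v Sid\'ak inequality gives $\gamma(U\cap\{|\ip dg|\le\epsilon\})\le\epsilon\gamma(U)$. Taking $\epsilon=\gamma(\Delta)/(2\gamma(U))$,
\[
n\int_\Delta\ip dg^2\,d\gamma\ge\tfrac12n\epsilon^2\gamma(\Delta)\ge\frac{H^{0.91}}{256L^{30}}\ge2H^{0.905}.
\]

Let $P$ project onto the eigenvectors of $\hK_s$ with eigenvalue above $H^{-1/8}$. It is known at time $s-1$ and has rank at most $H^{1/4}$. Apply (P3) to the symmetrized products of pairs of these eigenvectors. The resulting matrix of errors has norm $O(L^3H^{3/4})$, so
\begin{equation}\label{eq:lowerframe}
\sum_{u=s}^{i-1}\ip d{g_u}^2\ge H^{0.905}\|d\|^2\qquad\text{for all }d\in\range P .
\end{equation}

Let $v$ be a unit eigenvector of $K_i$ for its largest eigenvalue, which we write as $\lambda\|K_s\|_F$. Then $\|\hK_i\|\le2\lambda$, so we may assume $\lambda\ge2H^{-1/8}$. Since $\lambda vv^*\preceq\hK_s$, we can write $\sqrt\lambda\,v=\hK_s^{1/2}x$ with $\|x\|\le1$. Put $Z=(I-P)\hK_s^{1/2}$. Then $\|Z\|^2\le H^{-1/8}$, and $\|Z\|_F^2\le2\sqrt H$ by (\ref{eq:adm}). As $(I-P)v=Zx/\sqrt\lambda$, we have $\|Pv\|^2\ge1/2$.

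The vector $v$ is orthogonal to $g_s,\dots,g_{i-1}$. By (\ref{eq:lowerframe}) and (P4),
\[
\tfrac12H^{0.905}\le\sum_{u=s}^{i-1}\ip{Pv}{g_u}^2=\sum_{u=s}^{i-1}\ip{(I-P)v}{g_u}^2\lesssim\frac{\sqrt H+LH^{0.845}}\lambda .
\]
Hence $\lambda\lesssim LH^{-0.06}$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:window}
Let $0\le s<s'\le t$ and $j=h-s\ge j_0$, and put $s^-=\max(0,h-\lceil j^{1.005}\rceil)$. Let $d$ be a unit vector, with $d\in\range N_{s^-}$ if $s^->0$. Then
\[
n\int_{\Omega_s\setminus\Omega_{s'}}\ip dg^2\,d\gamma=s'-s+O(j^{0.998}).
\]
\end{lemma}

\begin{proof}
Put $H=j^{1.01}$, and call the steps counted in Lemma \ref{lem:spike} exceptional. There are at most $j^{0.99}$ of them. Every other step $i\le s'$ satisfies
\begin{equation}\label{eq:insens}
\|\hK_id\|\lesssim j^{-0.0025}.
\end{equation}
If $h-i\le H$, this holds because $\|\hK_i\|\le H^{-0.05}$. If $h-i>H$, then $1\le i\le s^-$, and it follows from (\ref{eq:H}) at time $s^-$.

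Let $\cJ$ and $\cI$ be the nonexceptional steps in $[1,s]$ and $(s,s']$, respectively. Put $\Delta=\Omega_s\setminus\Omega_{s'}$ and $\Delta'=\{M_\cJ\le0<M_\cI\}$. For a point in exactly one of these two sets, the first index $i$ with $\xi_i>0$ is exceptional. By (P1), such points have total measure $O(Lj^{0.99}/n)$.

Obtain $g'$ from $g$ by resampling the component along $d$. By (\ref{eq:resample}) and (\ref{eq:insens}), outside a negligible event, $M_\cI$ and $M_\cJ$ change by at most some $\delta=O(Lj^{-0.0025})$. If exactly one of $g,g'$ lies in $\Delta'$, then $M_\cI(g)\ge-\delta$, and either $|M_\cI(g)|\le\delta$ or $|M_\cJ(g)|\le\delta$. By (\ref{eq:layer2}) and Lemma \ref{lem:mass}, this has probability $O(\delta L^{24}j/n)$. Therefore
\[
\EE\,|\mathbf 1_\Delta(g)-\mathbf 1_{\Delta'}(g')|\lesssim L^{25}j^{0.9975}/n .
\]
The variable $\ip dg^2-1$ has mean zero and is independent of $g'$. Its tail beyond a large multiple of $L$ contributes at most $n^{-10}$ to any expectation. Hence
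\[
n\Bigl|\int_\Delta(\ip dg^2-1)\,d\gamma\Bigr|\lesssim L^{26}j^{0.9975}\le j^{0.998}.
\]
Finally, $n\gamma(\Delta)=s'-s+O(L\sqrt j)$ by (P1).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:track}]
The case $t=0$ is trivial. Assume the proposition at all times before $t$, so that (\ref{eq:H}) holds. Let $Y_u$ denote either $b_u^*$ or $\hK_iN_u$. In the second case the starting time is $i-1$. With the upper sign in the first case and the lower sign in the second,
\begin{equation}\label{eq:rec}
\|Y_u\|_F^2-\|Y_{u-1}\|_F^2=\pm\frac{\|Y_{u-1}g_u\|^2}{\|z_u\|^2},\qquad\|Y_u-Y_s\|_F^2=\pm\bigl(\|Y_u\|_F^2-\|Y_s\|_F^2\bigr)\quad(s\le u).
\end{equation}

Consider an interval $(s,s']$ with $s'\le t$ and $s'-s\le j^{0.999}$, where $j=h-s$. Normalize so that $\|Y_s\|_F=1$. For $u\in(s,s']$, (P2) gives $\|z_u\|^2=j(1+O(j^{-0.001}))$. It also shows that each step changes $\|Y_u\|_F^2$ by a relative amount $O(L/j)$. Thus $\|Y_{u-1}-Y_s\|_F^2\lesssim Lj^{-0.001}$.

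Next we replace $Y_s$ by a matrix $Y$ to whose row space Lemma \ref{lem:window} applies. If $s^->0$ and $Y_s=b_s^*$ for a dual vector that started by time $s^-$, take $Y=(b_s-b_{s^-})^*$. The induction hypothesis gives $\|b_{s^-}\|^2\le4j^{-0.005}$. In all other cases take $Y=Y_s$. In either case $\|Y\|_F^2=1+O(j^{-0.005})$. Applying (P2) to the Gram matrices of $Y$ and $Y_{u-1}-Y$,
\[
\|Y_{u-1}g_u\|^2=\|Yg_u\|^2+O(L^{3/2}j^{-0.0005}).
\]
By (P3), and Lemma \ref{lem:window} applied to the right singular vectors of $Y$,
\[
\sum_{u=s+1}^{s'}\|Yg_u\|^2=s'-s+O(j^{0.998}).
\]
Inserting these estimates in (\ref{eq:rec}) gives
\[
\frac{\|Y_{s'}\|_F^2}{\|Y_s\|_F^2}=1\pm\frac{s'-s}j+O(j^{-0.0014})=\Bigl(\frac{h-s}{h-s'}\Bigr)^{\pm1}\bigl(1+O(j^{-0.0014})\bigr).
\]

Cover the steps from the starting time to $t$ by consecutive intervals of this kind, each as long as possible. For any $x$, only $O(x^{0.001})$ of them have $j\in[x,2x]$. The product of all the error factors is therefore $1+O(j_0^{-0.0004})=1+o(1)$. Since $\|\hK_iN_{i-1}\|_F\le1$, both claims follow.
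\end{proof}

\subsection{The last steps}\label{sec:last}

When $h-t<j_0$, there are too few steps to average over. We use Lemma \ref{lem:mass} for one step at a time. Put
\[
t_*=\min\bigl(k,\ \max(0,h-j_1)\bigr).
\]

\begin{lemma}\label{lem:last}
There is a number $F=\exp O(\sqrt L+\log^2j_0)$ such that the following holds for all $h\in[k,r]$, outside an additional event of probability at most $\frac12n^{-a}$. If $0\le t\le t_*$ and steps $1,\dots,t$ are admissible, then
\[
\|b^i_t\|^2\le F\quad(i\le t),\qquad\tr\bigl((I-N_t)K_{t+1}\bigr)\le\frac{Fh\tau_h}{h-t}.
\]
\end{lemma}

\begin{proof}
By (\ref{eq:tail}), the second bound follows if $\|b^l_t\|^2\le Fh/(h-t)$ for $l>h$. Let $t_0=\max(0,h-j_0)$. For $t\le t_0$, both bounds follow from Proposition \ref{prop:track}, since $\|z_i\|^2\ge(h-i)/2$ for $i\le t_0$ by (P2).

For $t\ge t_0$ put $\Psi_t=1+\sum_{t_0<i\le t}\|b^i_t\|^2$. A dual vector that started by time $t_0$ satisfies
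\[
b_t=b_{t_0}-\sum_{t_0<i\le t}\ip{b_{t_0}}{g_i}\,b^i_t,
\]
as one checks by induction on $t$. Hence $\|b_t\|^2\lesssim Lj_0\Psi_t\|b_{t_0}\|^2$ by (P2). It remains to show that $\log\Psi_t\lesssim\sqrt L+\log^2j_0$.

For $t_0<u\le t_*$, let $j=h-u+1$ and $q_u(g)=g^*N_{u-1}K_uN_{u-1}g$. Define
\[
U_u=\bigl\{g:\ \gamma\{y:q_u(y)\ge q_u(g)\}\le j_0^2/n\bigr\}.
\]
This set is known at time $u-1$, and $\gamma(U_u)\le j_0^2/n$.

We claim that $g_u\in U_u$ if steps $1,\dots,u$ are admissible. Hypothesis (\ref{eq:H}) holds at $u$. For $s\le t_0$ it is Proposition \ref{prop:track}, for $i\le t_0<s$ it follows from $N_s\preceq N_{t_0}$, and for $i>t_0$ it is trivial. The matrix $\hK_u-N_{u-1}\hK_uN_{u-1}$ has trace in $[0,L^{-14}]$ and Frobenius norm at most $2L^{-7}$. By (P2) and (\ref{eq:HW}), its quadratic form is at most $\delta_0/2$ in modulus, both at $g_u$ and outside a negligible set. Since $\xi_u(g_u)=0$, Lemma \ref{lem:mass} gives
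\[
\gamma\{y:q_u(y)\ge q_u(g_u)\}\le\gamma(\xi_u\ge-\delta_0)+n^{-10}\le2L^{15}j_0/n .
\]
This proves the claim.

The remaining estimate concerns the law of the pivots, and assumes neither admissibility nor (P1)--(P5). We have $\Psi_u/\Psi_{u-1}=R(g_u)$, where
\[
R(g)=1+\frac{Q(g)}{\|N_{u-1}g\|^2},\qquad Q(g)=\frac{1+\sum_{t_0<i<u}\ip{b^i_{u-1}}g^2}{\Psi_{u-1}} .
\]
Under $\gamma$, the variable $Q$ is independent of $N_{u-1}g$. It is a convex combination of the constant $1$ and of $\chi^2_1$ variables. Since $j>j_1\ge4$, Jensen's inequality gives
\[
\int R^{j/4}d\gamma\le\EE\bigl(1+\chi_1^2/\chi_j^2\bigr)^{j/4}=\frac{\mathrm B(j/4,1/2)}{\mathrm B(j/2,1/2)}=O(1),
\]
where the two chi-squared variables are independent and $\mathrm B$ is the beta function. Given $(I-N_{u-1})g$ and the direction of $N_{u-1}g$, the indicator of $U_u$ increases with $\|N_{u-1}g\|$, while $R$ decreases. The indicator does not depend on $(I-N_{u-1})g$, and $R$ does not depend on the direction. Chebyshev's association inequality therefore gives $\int_{U_u}R^{j/4}d\gamma\lesssim j_0^2/n$.

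Let $W_u=\log R(g_u)$ if $g_u\in U_u$ and $\gamma(\Omega_{u-1})\ge1/3$, and let $W_u=0$ otherwise. When $\gamma(\Omega_{u-1})\ge1/3$, the conditional density of $g_u$ relative to $\gamma$ is at most $3n$. So, given the earlier pivots, $\EE e^{jW_u/4}\le j_0^3$. By Jensen's inequality, $\EE e^{j_1W_u/4}\le j_0^{3j_1/j}$. Multiplying over $j\le j_0$,
\[
\EE\exp\Bigl(\frac{j_1}4\sum_uW_u\Bigr)\le\exp O(j_1\log^2j_0).
\]
By Markov's inequality, $\sum_uW_u\lesssim\log^2j_0+L/j_1$ with probability at least $1-n^{-a-2}$. Take a union bound over $h$. By the claim and (P1), $\log\Psi_t=\sum_{t_0<u\le t}W_u$ whenever steps $1,\dots,t$ are admissible.
\end{proof}

\begin{corollary}\label{cor:dich}
If $\tr K_k>2L^{14}Fh\tau_h$, then steps $1,\dots,t_*$ are admissible.
\end{corollary}

\begin{proof}
Suppose that $t+1\le t_*$ is the first inadmissible step, and put $\theta=\tr((I-N_t)K_{t+1})$. Then $\|K_{t+1}\|_F<L^{14}\theta$. Lemma \ref{lem:last} gives $\theta\le Fh\tau_h/(h-t)$. Hence
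\[
\tr K_k\le\tr K_{t+1}\le\sqrt{h-t}\,\|K_{t+1}\|_F+\theta\le2L^{14}Fh\tau_h,
\]
a contradiction.
\end{proof}

\section{The interpolative decomposition}\label{sec:ID}

We now prove Theorem \ref{thm:main}. The conclusions of Lemmas \ref{lem:good} and \ref{lem:last} hold together with probability at least $1-n^{-a}$. Since $\log^2j_0\lesssim\log^2\mu+\sqrt L$, any fixed product of powers of $F$, $L$ and $2^{j_1}$ is at most $f$ when $c$ is large enough.

\subsection{The approximation error}

Let $\mathcal R$ be the largest squared norm of a column of $E$. We claim that
\begin{equation}\label{eq:R}
\mathcal R\lesssim L^{15}4^{j_1}F\,k\tau_k .
\end{equation}
By (P2) we have $\mathcal R\lesssim L\tr K_{k+1}\le L\tr K_k$. This proves (\ref{eq:R}) if $\tr K_k\le2L^{14}Fk\tau_k$.

Otherwise, apply Corollary \ref{cor:dich} and Lemma \ref{lem:last} with $h=k$ and $t=t_*$, so that $1\le k-t\le j_1$. After $t$ steps, the residual columns have the same Gram matrix as the vectors $K_{t+1}^{1/2}g$, where $g$ runs over the remaining columns of $G$. The subspace $K_{t+1}^{1/2}\range N_t$ has dimension at most $k-t$. By (P2), the squared distance of each vector from it is at most
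\[
\|K_{t+1}^{1/2}(I-N_t)g\|^2\lesssim L\tr\bigl((I-N_t)K_{t+1}\bigr)\le LFk\tau_k .
\]
Lemma \ref{lem:det}, applied to the last $k-t$ steps, gives (\ref{eq:R}).

Since $\|E\|_F^2\le n\mathcal R$, part (a) follows from (\ref{eq:R}) and (P5).

\subsection{The interpolation coefficients}

Let $h$ be the smallest integer in $[k,r]$ with $\tr K_k>2L^{14}Fh\tau_h$. It exists because $\tau_r=0$. Put $t=t_*$, so that $k-t\le j_1$. By Corollary \ref{cor:dich} and Lemma \ref{lem:last}, $\|b^i_t\|^2\le F$ for $i\le t$.

Let $g$ be an unselected column of $G$, let $x\in\R^k$ be its coefficients, and put $y=g-\sum_{s\le k}x_sg_s$. Then $\|\Sigma y\|^2\le\mathcal R$. By (\ref{eq:back}), $\sum_{s>t}|x_s|\le2^{j_1}$. For $i\le t$,
\[
x_i=\ip{b^i_t}g-\sum_{s>t}x_s\ip{b^i_t}{g_s}-\ip{b^i_t}y .
\]
We bound the first two terms by (P2). For the last, recall that $b^i_t$ is supported on the first $h$ coordinates. This gives
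\begin{equation}\label{eq:coef}
\max_i|x_i|\lesssim\sqrt F\Bigl(2^{j_1}\sqrt L+\sqrt{\mathcal R}/\sigma_h\Bigr).
\end{equation}
If $h>k$, the minimality of $h$ gives $\mathcal R\lesssim L\tr K_k\lesssim L^{15}Fn^2\sigma_h^2$. If $h=k$, then (\ref{eq:R}) gives $\mathcal R\lesssim L^{15}4^{j_1}Fn^2\sigma_h^2$. In both cases (\ref{eq:coef}) proves (b).

Under the hypothesis of (c), property (P5) and the bound $\sigma_k(A)\le3\sqrt n\,\sigma_k$ give $f^2k\tau_k\lesssim\sigma_k^2\le\tr K_k$. So $h=k$, and $\mathcal R\le\sigma_k^2$ by (\ref{eq:R}). Now (\ref{eq:coef}) proves (c), and the proof of Theorem \ref{thm:main} is complete. \qed

\subsection{Consequences}

Let $S_{11}$ be the leading $k\times k$ block of the triangular factor and $S_{22}$ its trailing block.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, after enlarging $c$, with probability at least $1-n^{-a}$,
\[
\|S_{22}\|\le f\sqrt{k(n-k)}\;\sigma_{k+1}(A),\qquad\sigma_{\min}(S_{11})\ge\frac{\sigma_k(A)}{fkn^{3/2}} .
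\]
\end{corollary}

\begin{proof}
Apply the theorem, with $a+1$ in place of $a$, at all ranks up to $k$. The first bound follows from (a). Column $t$ of $S_{11}^{-1}$ is $(-x,1,0)/S(t,t)$, where $x$ holds the coefficients of the $t$-th selected column at rank $t-1$. So (b) gives $\|S_{11}^{-1}\|_F\le kfn/|S(k,k)|$. The residual after $k-1$ steps shows that $\sigma_k(A)\le\sqrt n\,|S(k,k)|$.
\end{proof}

\begin{remark}[Sharpness, and the role of pivoting]\label{rem:sharp}
Take $r=k+1$, $\sigma_1=\dots=\sigma_k=1$ and $\sigma_{k+1}=\epsilon=n^{-3}$, and discard the other rows of $G$. Let $w\in\R^{k+1}$ be orthogonal to the $k$ selected columns, with $w_{k+1}=1$. By (\ref{eq:gordon}), outside an exponentially unlikely event,
\[
\|E\|_F=\frac{\|w^*G\|}{\|\Sigma^{-1}w\|}\asymp\sqrt n\,\min(1,\epsilon\|w\|),\qquad\|A-A_k\|_F\asymp\epsilon\sqrt n .
\]
With pivoting, $w=b^{k+1}_k$ for $h=k$. Dual vectors never decrease in norm, so Corollary \ref{cor:dich} and Proposition \ref{prop:track} give $\|w\|^2\ge k/(2j_0)$. Thus the factor $\sqrt k$ in (a) is attained up to a power of $\log n$.

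Without pivoting, $1/\|w\|$ is the modulus of one coordinate of a uniformly random unit vector in $\R^{k+1}$. The error ratio is then at least of order $\sqrt{kn}$ with probability of order $n^{-1/2}$, so (a) fails.
\end{remark}

\begin{remark}[Two-sided ID and CUR]
The two-sided ID of \cite{VM} has the same residual $E$ as the one-sided ID, so (a) applies to it unchanged. The CUR-ID algorithm satisfies $\|A-CUR\|\le(2+\|T\|)\|E\|$, where $T$ holds the coefficients of an ID of $C^*$ \cite[Section 3]{VM}. Our theorem does not cover this second factorization, since the columns of $C^*$ are not independent. It involves only a $k\times m$ matrix, and using the method of \cite{GE} there ensures $\|T\|\le2\sqrt{k(m-k)}$.
\end{remark}

\section{Conclusions}

On Gaussian data, the classical pivoting rule attains the error factor $\sqrt k$ of the best column selection methods, up to a factor $f$. This factor is $n^{o(1)}$ unless the leading singular values occupy a very large number of scales. When the numerical rank is well defined, the interpolation coefficients are also at most $f$. The reason is that the choices made at earlier steps have little influence on the directions that matter later, so that greedy pivots are on average as isotropic as independent samples.

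Three questions remain open. The first is whether the dependence on $\mu$ can be removed with exactly $k$ columns. The second is whether the coefficients are $n^{o(1)}$ in the absence of a gap. The third is whether the results extend to exactly prescribed singular values with uniformly random singular vectors. Such an extension would also cover the second stage of the CUR-ID algorithm on the test matrices of \cite{VM}.

\end{document}
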